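# HeatCheck: Certifying Structural Watermarks in Nonlinear Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

GaussMark watermarks a language model by adding Gaussian noise to its weights. Its detector gives a valid p-value for every network, but the known power guarantees require a linear softmax or log-concave model. The optimal detector needs neither assumption, yet calibrating it by resampling takes $1/\alpha$ forward passes at level $\alpha$. We ask how much of the available evidence can be certified efficiently in an arbitrary network.

Suppose that some test detects the watermark at level $e^{-k}$, and that the log-likelihood is $L$-Lipschitz in the standardized key. We show that a reverse annealing detector, HeatCheck, attains a p-value of roughly $\exp(-(2k)^{3/2}/(3L))$. It uses $\mathrm{poly}(L)$ forward passes, regardless of the number of weights. It is valid for every model, and its power analysis assumes no convexity, curvature bound or mixing. Conversely, no always-valid detector making polynomially many queries can improve this exponent by more than a factor $3/2$ in the worst case. The guarantee follows from an entropy-integral bound whose leading constant is optimal.

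## 1 Introduction

A structural watermark lives in the weights of a language model, so generation proceeds as usual and all the work falls on the detector. In GaussMark [BRS25], the provider adds a secret Gaussian vector $\xi$ to the weights $\theta$. The detector correlates $\xi$ with the gradient of the candidate text's log-likelihood at $\theta$. After normalization, this correlation is standard normal whenever the text is independent of the key. One backward pass can therefore certify a very small p-value. Small p-values matter, since false positive guarantees for a fixed deployed key can be obtained by lowering the threshold [DWWB26].

The power of this test is less well understood. Block, Rakhlin and Sekhari derive it by linearizing a likelihood ratio that they cannot calibrate, and they analyze it in linear softmax and strongly log-concave models. In their experiments detection deteriorates when the noise is large, and they conjecture that the failure of the linearization is responsible. One can avoid linearizing by ranking the true key's likelihood among those of $Q$ fresh keys, but the p-value is then at least $1/(Q+1)$. This leads to our question.

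> *When a network responds nonlinearly to its key, how small a p-value can be certified with polynomially many passes?*

The answer is governed by the gradient norm $L$, the same kind of quantity that appears in GaussMark's denominator. Our contributions are as follows.

- In Section 3 we describe HeatCheck. It starts a Markov chain at the key, raises the temperature, and records how far the log-likelihood falls. The generator is unchanged.
- In Section 3.2 we bound its evidence from below by an entropy integral, even when the chain takes exponential time to mix. Out of $k$ available nats, it certifies about $(2k)^{3/2}/(3L)$. This is a constant fraction whenever $L=O(\sqrt k)$.
- In Section 4.1 we give a model in which HeatCheck attains exponentially small p-values while every statistic linear in the key fails.
- In Section 4.2 we prove that the order $k^{3/2}/L$ is optimal, as is the constant in front of the entropy integral. In Section 4.3 we show that, under a cryptographic assumption, a gap remains for detectors that can read the model's code.

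## 2 Problem Setup and Prerequisites

### 2.1 Watermark Detection as Hypothesis Testing

Fix a prompt $x$, weights $\theta\in\mathbb R^d$, a noise level $\sigma>0$ and a finite set of texts $\mathcal Y$. We standardize the key as $Z=\xi/\sigma\sim\gamma:=\mathcal N(0,\mathbf I_d)$ and write
$$p_z(y)=p_{\theta+\sigma z}(y\mid x)>0,\qquad \ell_y(z)=\log p_z(y),\qquad \bar p(y)=\mathbb E_\gamma\, p_Z(y).$$
A model is *$L$-Lipschitz* if every $\ell_y$ is. GaussMark's statistic is $\psi=\langle Z,\nabla\ell_y(0)\rangle/|\nabla\ell_y(0)|$. Following [BRS25], we test
$$\mathbf H_0:\ (Z,y)\sim\gamma\otimes\mu\ \text{ for some }\mu\in\Delta(\mathcal Y),\qquad \mathbf H_A:\ Z\sim\gamma,\ y\sim p_Z.$$
A test has level $\alpha$ exactly when it rejects with probability at most $\alpha$ for every fixed $y$. For a p-value $P$, we call $\log(1/P)$ its *evidence*.

The benchmark is the information density $\imath=\ell_y(Z)-\log\bar p(y)$. For any event $\mathcal A$, possibly involving the detector's coins, a change of measure gives
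$$\Pr_{\mathbf H_A}(\mathcal A,\ \imath\le t)\le e^t\max_y\Pr_{Z\sim\gamma}(\mathcal A\mid y).\tag{1}$$
Thus no valid p-value has evidence much above $\imath$. Conversely, $e^{-\imath}\wedge1$ is a valid p-value by Markov's inequality. The difficulty lies in computing $\bar p(y)$.

### 2.2 Gaussian Inequalities

We use three standard facts [BGL14]. Here $\|\cdot\|_r$ is the norm of $L^r(\gamma)$, and $\|\cdot\|=\|\cdot\|_2$.

- **(G1)** For locally Lipschitz $g$, $\mathrm{Var}_\gamma(g)\le\mathbb E_\gamma|\nabla g|^2$.
- **(G2)** For $\rho$-correlated standard Gaussian vectors $X,X'$, we have $\mathbb E[g(X)g(X')]\le\|g\|_{1+|\rho|}^2$.
- **(G3)** For $L$-Lipschitz $g$, $\mathbb E_\gamma e^{\lambda(g-\mathbb Eg)}\le e^{\lambda^2L^2/2}$.

**Additional Notation.** The letter $C$ denotes an absolute constant, $\Phi$ is the standard normal CDF, and $t_+=\max(t,0)$. We fix $A=100$ and $C_0=10^{16}$. No constant has been optimized.

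## 3 Detection Scheme: HeatCheck

> **Algorithm 1 (HeatCheck).**
>
> 1. **Input** key $Z$, text $y$, scale $L>0$, integer $R\ge2$.
> 2. **Set** $f=\ell_y/L$, $\ \tau=1/(4AR^2)$, $\ N=C_0R^9$ and $E_0=1$.
> 3. **For** $b=1,\dots,2R$, start at $z_{N+1}=Z$. For $j=N,\dots,1$, with $\beta_j=jb/N$:
>    - Propose $z'=z_{j+1}\cos\tau+G\sin\tau$, with a fresh $G\sim\gamma$.
>    - With probability $\frac12\min\{1,e^{\beta_j(f(z')-f(z_{j+1}))}\}$ set $z_j=z'$. Otherwise set $z_j=z_{j+1}$.
>
>    At the end of the run, record $E_b=\exp\big(\frac bN\sum_{j=1}^N(f(Z)-f(z_j))\big)$.
> 4. **Return** $P=\min\{1,\ (2R+1)/\sum_{b=0}^{2R}E_b\}$.

Each run is reverse annealed importance sampling [Jar97, Nea01, GGA15] with preconditioned Crank–Nicolson proposals [CRSW13]. These ingredients are known. Our contribution is the analysis of what they certify.

**Implementation.** The algorithm makes $O(R^{10})$ forward passes and takes no gradients. It stays valid for any $L,R,\tau,N$ chosen without looking at the key. A smaller budget can therefore cost power, but it cannot invalidate the p-value.

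### 3.1 Motivation

This subsection is heuristic. At inverse temperature $\beta$, the chain targets $e^{\beta f}\gamma$. If it mixed, the run with $b=L$ would give $\log E_b\approx\imath$. In a general network it may instead stay trapped near the key.

The Gaussian law of the key limits how rare such a trap can be. A set of measure $e^{-a^2/2}$ grows at exponential rate about $a$ or more as it is enlarged. If $f$ is 1-Lipschitz, the weight $e^{\beta f}$ falls at rate at most $\beta$. So when $a>\beta$, the set cannot hold the chain, whatever its shape.

Let $q(a)$ be the level that $f$ exceeds with probability $e^{-a^2/2}$. The chain should satisfy $f(z_j)\lesssim q(\beta_j)$, and hence
$$\log E_b\gtrsim\int_0^b\big(f(Z)-q(\beta)\big)\,d\beta.$$
For linear $f$, the best $b$ gives about $\psi^2/2$, which is GaussMark's evidence. We now state the bound rigorously for general $f$.

### 3.2 Theoretical Analysis

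Proofs for this section are in Appendix A. Validity requires no regularity.

**Proposition 3.1.** *For every model, the output of Algorithm 1 is a valid p-value for $\mathbf H_0$.*

For power, we need a gradient bound outside a rare set of keys.

**Definition 3.2.** A text $y$ is *$(L,R)$-regular* if $\ell_y$ is locally Lipschitz and
$$\mathbb E_\gamma\big[|\nabla\ell_y|^2\,\mathbb I\{|\nabla\ell_y|>L\}\big]\le L^2e^{-A^2R^2/2}.$$
Let $m_y$ be a median of $\ell_y$ under $\gamma$. The *entropy integral* is
$$\mathcal I(Z,y)=\frac1L\int_{m_y}^{\max\{m_y,\,\ell_y(Z)\}}\sqrt{2\log\frac1{\gamma(\ell_y>t)}}\;dt.$$

In an $L$-Lipschitz model, every text is $(L,R)$-regular for every $R$. Nonsmooth activations are allowed.

**Theorem 3.3.** *Let $y$ be $(L,R)$-regular, let $\eta\in(0,1]$, and let $Z\sim\gamma$. With probability at least $1-e^{-R^2}$,*
$$\log\frac1P\ \ge\ (1-\eta)\,\mathcal I(Z,y)-\frac C\eta\log R.\tag{2}$$
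*Consequently, under $\mathbf H_A$, the probability that $y$ is regular, $\imath\le R^2/2$ and (2) fails is at most $e^{-R^2/2}$.*

This lets us compare HeatCheck with every other test, efficient or not.

**Corollary 3.4.** *Let the model be $L$-Lipschitz with $L\ge1$. Suppose that some test has level $e^{-k}$ and power $1-\delta$. Let $1\le t\le k$, $\eta\in(0,1]$ and $R=\lceil2L+2\sqrt t\rceil$. Under $\mathbf H_A$, with probability at least $1-\delta-3e^{-t}$,*
$$\log\frac1P\ \ge\ (1-\eta)\frac{(2(k-t))^{3/2}}{3L}-\frac C\eta\log R.$$

The Gaussian log-Sobolev inequality gives $\mathbb E_{\mathbf H_A}\imath\le L^2/2$, so the natural range is $L\ge\sqrt{2k}$. If $L=\lambda\sqrt{2k}$ for a fixed $\lambda$, HeatCheck asymptotically certifies a fraction $2/(3\lambda)$ of the evidence using $O(k^5)$ passes. Resampling keys would need $e^{\Omega(k)}$ passes to report the same p-value.

## 4 Limits of Detection

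Proofs for this section are in Appendix B.

### 4.1 Is a Linear Statistic Enough?

One might hope to keep GaussMark's form and only choose a better direction than the gradient. Two ReLU units per token rule this out.

**Proposition 4.1.** *Let $y\in\{0,1\}^T$ have tokens that are independent given $z\in\mathbb R^T$, with log-odds $|z_1|,\dots,|z_T|$. For any unit vectors $u(y)$ and any $\alpha<1/2$, the test $\langle Z,u(y)\rangle\ge\Phi^{-1}(1-\alpha)$ has power at most $4/\Phi^{-1}(1-\alpha)^2$. HeatCheck returns $P\le e^{-\Omega(T)}$ with probability $1-o(1)$, using $O(T^5)$ passes.*

### 4.2 Can HeatCheck be Improved?

We give competing detectors a much stronger oracle. A *query* at $z$ returns the germ at $z$ of the map $z'\mapsto p_{z'}(\cdot)$. This includes the probabilities of all texts and all their derivatives. Queries may be adaptive, and computation is free.

**Theorem 4.2.** *Let $k\to\infty$ and $L=L(k)\ge\sqrt{2k}$, and put*
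$$J=\frac{(2k)^{3/2}}{2L}-\frac{k^2}{2L^2}.$$
*There is a finite family of $(1+o(1))L$-Lipschitz models with $d=O(k^5)$ for which the following hold. Powers and probabilities are averaged over a uniformly random member.*

1. *There are tests of level $e^{-(1-o(1))k}$ with power $1-o(1)$.*
2. *Every $Q$-query detector that has level $\alpha$ on each member has power at most $o(1)+\alpha(Q+1)k^Ce^{J}$.*
3. *Under $\mathbf H_A$, $\mathcal I(Z,y)\ge(1-o(1))J$ with probability $1-o(1)$.*

Suppose that $\sqrt{2k}\le L=o(k^{3/2}/\log k)$. By Corollary 3.4 and parts 1 and 2, the evidence that $\mathrm{poly}(k)$ queries can guarantee lies between
$$\Big(\frac13-o(1)\Big)\frac{(2k)^{3/2}}L\qquad\text{and}\qquad\Big(\frac12+o(1)\Big)\frac{(2k)^{3/2}}L.$$
By parts 2 and 3, no such detector satisfies (2) with a leading constant larger than one. Once $L\ge k^{3/2}/\log k$, only $O(\log k)$ nats can be guaranteed, which is the order that resampling already achieves.

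### 4.3 Does Reading the Code Help?

We assume *lossy functions* in the following form. For each $\varepsilon>0$ there are two computationally indistinguishable, efficiently samplable distributions on circuits $F:\{0,1\}^n\to\{0,1\}^{\mathrm{poly}(n)}$. Under the first, $F$ is injective. Under the second, its image has size at most $2^{n^\varepsilon}$. Such distributions exist under the decisional Diffie–Hellman assumption [PW08].

**Proposition 4.3.** *Fix $\varepsilon>0$ and assume lossy functions. Each circuit $F$ defines an efficiently computable, $\mathrm{poly}(n)$-Lipschitz model with the following properties. For injective $F$, some test has level $2^{-n}$ and power $1-o(1)$. Every polynomial-time detector that reads $F$ and has level $2^{-2n^\varepsilon}$ for all $F$ has average power $o(1)$ over the injective distribution.*

## 5 Related Works

**Watermarking by perturbing weights.** Christ, Gunn, Malkin and Raykova [CGMR24] add Gaussian noise to the output biases. GaussMark [BRS25] perturbs an internal layer, and MarkTune [ZWB25] fine-tunes the perturbed model to increase GaussMark's statistic. The power analyses of the last two use linear softmax or strongly log-concave models. We know of no earlier efficient and always-valid detector with a guarantee relative to the optimal test in general Lipschitz networks.

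**Exact Monte Carlo tests.** Tests that remain valid without mixing go back to Besag and Clifford [BC89]. Recent work relaxes their exchangeability requirement [BR26] and gives e-values for unnormalized likelihood ratios [DER26]. These methods compare the observation with $Q$ simulated copies, which yields evidence of order $\log Q$. Harrison [Har12] obtains smaller valid p-values by importance sampling when a good proposal is available.

**Annealing and slow mixing.** The identity behind Proposition 3.1 is due to Jarzynski [Jar97] and Neal [Nea01]. The closest algorithm is that of Grosse, Ghahramani and Adams [GGA15], who anneal backwards from a planted sample to bound a marginal likelihood from above. Their bound becomes tight as the annealing approaches equilibrium. Theorem 3.3 says what it gives in polynomial time when equilibrium is out of reach.

The principle that unmixed chains can be analyzed through a small Dirichlet form appears in [BCESZ22, LMRRW24]. Our proof also uses two classical devices: small-set expansion from hypercontractivity, and tilted operators for deviations of Markov chains [Lez98].

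## 6 Discussion

**Advantages of HeatCheck.** The detector works with existing GaussMark keys and does not rely on linearization. Proposition 3.1 and the first claim of Theorem 3.3 never use the fact that $\ell_y$ is a log-likelihood. They therefore apply to any regular score, including one computed from an edited text or without the prompt.

**Limitations of HeatCheck.** The proven budget is polynomial but far too large for deployment, and we report no experiments. Regularity concerns gradients at perturbed weights, which the measurements in [BRS25] do not cover. As with GaussMark, validity is averaged over the key. The lower bounds concern detectors that are valid across a family of models, and they do not exclude a certificate tailored to one network.

**Future Directions.** The worst-case constant between $1/3$ and $1/2$ remains open. It would also be useful to test whether short heating runs recover the power that GaussMark loses at large $\sigma$.

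## Appendix A: Theoretical Analysis of HeatCheck

### A.1 Level of HeatCheck

Let $K_\beta$ be the kernel of one step at inverse temperature $\beta$. The proposal is reversible for $\gamma$, so $K_\beta$ is reversible for the $\sigma$-finite measure $e^{\beta f}\gamma$.

**Proof of Proposition 3.1.** Fix $y$ and put $\beta_0=0$. Then
$$E_b=e^{\beta_Nf(Z)}\prod_{j=1}^Ne^{-(\beta_j-\beta_{j-1})f(z_j)}.$$
The first factor turns the initial law $\gamma$ into $e^{\beta_Nf}\gamma$. At step $j$, the kernel preserves $e^{\beta_jf}\gamma$, and the $j$-th factor turns this measure into $e^{\beta_{j-1}f}\gamma$. The final measure is $\gamma$, so $\mathbb EE_b=1$. Markov's inequality for the average of the $E_b$ completes the proof. ∎

### A.2 Concentration

For the proof of Theorem 3.3, fix a regular text and subtract $m_y/L$ from $f$. This leaves the algorithm unchanged and makes $0$ a median of $f$. Put
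$$\epsilon=e^{-A^2R^2/2},\qquad W=\pi AR,\qquad H=e^{4RW},\qquad h=1-\cos\tau,\qquad\kappa=22A^2R^3.$$
Then $\tau^2/3\le h\le\tau^2/2$ and $H\sqrt\epsilon\le e^{-1200R^2}$. Define
$$q(a)=\min\{t\ge0:\gamma(f>t)\le e^{-a^2/2}\}.$$

**Lemma A.1.** *Let $X,X'$ be standard Gaussian vectors with correlation $\cos\varphi$, where $0<\varphi\le\pi/2$. For $1\le s\le AR$,*
$$\Pr(|f(X)-f(X')|>2\varphi s)\le3e^{-s^2/2}.$$
*In particular, $\gamma(|f|>W)\le6\epsilon$, and $q(a)\le\pi(a+2)$ for $0\le a\le5R$.*

**Proof.** We use the Maurey–Pisier rotation. Write $X'=X_\varphi$, where $X_t=X\cos t+G\sin t$. For each $t$, the vectors $X_t$ and $\dot X_t$ are independent standard Gaussians. Almost surely,
$$f(X')-f(X)=\int_0^\varphi\langle\nabla f(X_t),\dot X_t\rangle\,dt.$$
Split the integral according to whether $|\nabla f(X_t)|\le1$. By Jensen's inequality, the first part has moment generating function at most $e^{\lambda^2\varphi^2/2}$, and the second has second moment at most $\varphi^2\epsilon$. They exceed $\varphi s$ in absolute value with probabilities at most $2e^{-s^2/2}$ and $\epsilon\le e^{-s^2/2}$, respectively.

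Taking $\varphi=\pi/2$ and using the median gives $\gamma(|f|>\pi s)\le6e^{-s^2/2}$. Now take $s=AR$ and $s=a+2$. ∎

### A.3 Rare Level Sets Cannot Trap the Chain

In this subsection only, replace $f$ by its truncation to $[-W,W]$, keeping the original $q$. Regularity, Lemma A.1 and the bound $\gamma(f>q(a))\le e^{-a^2/2}$ all remain true.

Set $S_\beta=e^{\beta f/2}K_\beta e^{-\beta f/2}$. Since the chain is reversible and lazy, $S_\beta$ is self-adjoint on $L^2(\gamma)$ with spectrum in $[0,1]$. Writing $g=ue^{\beta f/2}$, its Dirichlet form is
$$\mathcal E_\beta(g):=\langle g,(I-S_\beta)g\rangle=\tfrac14\,\mathbb E\Big[(u(X)-u(X'))^2\min\{e^{\beta f(X)},e^{\beta f(X')}\}\Big],$$
where $X,X'$ have correlation $1-h$.

**Lemma A.2.** *There is a set $B$ with $\gamma(B)\le21\sqrt\epsilon$ such that the following holds. Let $0\le\beta\le2R$, $\ \beta+2\le a\le5R$ and $w=(f-q(a))_+$. Then every $g\in L^2(\gamma)$ that vanishes on $B$ satisfies*
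$$\int wg^2\,d\gamma\le\frac8{a-\beta}\|g\|^2+25\kappa^2\,\mathcal E_\beta(g).$$

**Proof.** Write $X=\sqrt{1-h}\,U+\sqrt h\,G$ and $X'=\sqrt{1-h}\,U+\sqrt h\,G'$, with $U,G,G'$ independent standard Gaussians. Norms of functions of $(X,U)$ are $L^2$ norms under this law.

*Step 1: the exceptional set.* Let $m(U)$ be a conditional median of $f(X)$ given $U$, and put
$$\omega=\mathbb I\{f(X)>m(U)+\tfrac1{2R}\}+|\nabla f(X)|^2\,\mathbb I\{|\nabla f(X)|>1\}.$$
Given $(X,U)$, the event $f(X')\le m(U)$ has probability at least $1/2$. So Lemma A.1, with $\varphi=\tau$ and $s=AR$, gives $\mathbb E\omega\le6\epsilon+\epsilon$. Define
$$\Omega(x)=\mathbb E\big[\omega+2\,\mathbb E[\omega\mid U]\ \big|\ X=x\big],\qquad B=\{\Omega>\sqrt\epsilon\}.$$
Then $\gamma(B)\le21\sqrt\epsilon$, and $|\nabla f|\le1$ almost everywhere outside $B$.

*Step 2: $u$ is nearly constant given $U$.* Put
$$c(U)=\mathbb E[u(X')\mid U,\ f(X')\ge m(U)],$$
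$$\Delta^2=\mathbb E\big[(u(X)-c(U))^2e^{\beta f(X)}\max\{1,|\nabla f(X)|^2\}\big].$$
By Jensen's inequality,
$$(u(X)-c)^2\le2\,\mathbb E\big[(u(X)-u(X'))^2\,\mathbb I\{f(X')\ge m(U)\}\ \big|\ X,U\big].$$
If $\omega=0$ and $f(X')\ge m(U)$, then $\beta f(X)\le\beta f(X')+1$. Hence the event $\omega=0$ contributes at most $8e\,\mathcal E_\beta(g)$ to $\Delta^2$.

When $\omega\ne0$, we have $\max\{1,|\nabla f|^2\}\le\omega$. We also have $c^2\le2\,\mathbb E[u(X)^2\mid U]$ and $e^{\pm\beta f}\le\sqrt H$. So this event contributes at most $2\sqrt H\int u^2\Omega\,d\gamma$. Since $u$ vanishes on $B$,
$$\Delta^2\le8e\,\mathcal E_\beta(g)+2H\sqrt\epsilon\,\|g\|^2.\tag{3}$$

*Step 3: an upper bound on local variation.* Consider the seminorm $D(\phi)=(\mathbb E\,\mathrm{Var}(\phi\mid U))^{1/2}$. Put $v=we^{\beta f/2}$. Then $wg=cv+(u-c)v$ and
$$|\nabla v|\le(1+\beta w/2)\,e^{\beta f/2}|\nabla f|.$$
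Since $0\le w\le W$, we have $D((u-c)v)\le W\Delta$. Applying (G1) conditionally on $U$, and then writing $c=u-(u-c)$, gives
$$\frac{D(cv)}{\sqrt h}\le\big\|c\,|\nabla v|\big\|\le\|g\|+\frac\beta2\|wg\|+(1+RW)\Delta.$$
Here we used that $|\nabla f|\le1$ wherever $u\ne0$. As $W/\sqrt h+1+RW\le\kappa$,
$$\frac{D(wg)}{\sqrt h}\le\|g\|+\frac\beta2\|wg\|+\kappa\Delta.\tag{4}$$

*Step 4: a lower bound on local variation.* The function $wg$ vanishes outside a set of measure at most $e^{-a^2/2}$. By (G2) and Hölder's inequality,
$$D(wg)^2=\|wg\|^2-\mathbb E[(wg)(X)(wg)(X')]\ge(1-e^{-a^2h/4})\|wg\|^2.$$
We have $1-e^{-x}\ge x(1-x/2)^2$ on $[0,1]$, and $a^3h/8\le1$. Therefore
$$\frac{D(wg)}{\sqrt h}\ge\frac{a-1}2\|wg\|.\tag{5}$$

Combining (3)–(5) with $8\kappa^2H\sqrt\epsilon\le1$ gives
$$(a-\beta-1)\|wg\|\le3\|g\|+10\kappa\sqrt{\mathcal E_\beta(g)}.$$
Since $a-\beta-1\ge(a-\beta)/2\ge1$,
$$\int wg^2\,d\gamma\le\|g\|\,\|wg\|\le\frac2{a-\beta}\big(4\|g\|^2+25\kappa^2\mathcal E_\beta(g)\big),$$
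which implies the claim. ∎

We next turn this inequality into a bound along a trajectory.

**Lemma A.3.** *Fix $b\in\{1,\dots,2R\}$ and $\eta\in(0,1]$, and let $a_j=(1+\eta)\beta_j+2$. If $Z\sim\gamma$, then with probability at least $1-2e^{-3R^2}$, truncating $f$ does not affect run $b$, and*
$$\frac bN\sum_{j=1}^N(f(z_j)-q(a_j))_+\le2+\frac8\eta\log(1+R).\tag{6}$$

**Proof.** Consider the truncated chain. By invariance and induction, the law of $z_j$ is dominated by $e^{(2b-\beta_j)W}e^{\beta_jf}\gamma$, and hence by $H\gamma$. The proposal kernel preserves $\gamma$, so the law of each proposal is also dominated by $H\gamma$. The probability that some state or proposal lies in $B$, or at a point changed by truncation, is therefore at most
$$(2N+1)H(21\sqrt\epsilon+6\epsilon)\le e^{-3R^2}.$$

Let $\Pi$ be multiplication by the indicator of $B^c$, and put
$$T_j=\Pi S_{\beta_j}\Pi,\qquad V_j=(f-q(a_j))_+-\frac8{a_j-\beta_j},\qquad\lambda=\frac1{50\kappa^2}.$$
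Note that $|V_j|\le W$ and $2\lambda W\le1$. For $\phi=T_jg$, Lemma A.2 and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give
$$\|e^{\lambda V_j}\phi\|^2\le\|\phi\|^2+\langle\phi,(I-T_j)\phi\rangle+4\lambda^2W^2\|\phi\|^2.$$
The first two terms sum to $\langle g,T_j^2(2I-T_j)g\rangle$. This is at most $\|g\|^2$, because $T_j$ has spectrum in $[0,1]$. Thus $e^{\lambda V_j}T_j$ and its adjoint have norm at most $e^{2\lambda^2W^2}$.

Let $\mathcal G$ be the event that no state lies in $B$. Substituting $K_\beta=e^{-\beta f/2}S_\beta e^{\beta f/2}$ gives
$$\mathbb E\Big[\mathbb I_{\mathcal G}\,e^{\lambda\sum_jV_j(z_j)}\Big]=\big\langle e^{-bf/2},\,M_N\cdots M_1\mathbf 1\big\rangle,\qquad M_j=T_je^{\lambda V_j}e^{bf/(2N)}.$$
The right side is at most $He^{2\lambda^2W^2N}$. Since $4\lambda W^2R\le1$, Markov's inequality yields
$$\Pr\Big(\mathcal G,\ \frac1N\sum_jV_j(z_j)>\frac1R\Big)\le He^{-\lambda N/(2R)}\le e^{-3R^2},$$
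by the choice of $C_0$. Outside the two exceptional events, the left side of (6) is at most
$$\frac bR+\int_0^b\frac{8\,d\beta}{\eta\beta+2}\le2+\frac8\eta\log(1+R).\qquad∎$$

### A.4 Power of HeatCheck

**Proof of Theorem 3.3.** Except with probability $4Re^{-3R^2}+e^{-2R^2}\le e^{-R^2}$, we have $f(Z)\le q(2R)$ and (6) holds in every run. Work on this event. We may assume $f(Z)>0$, since otherwise $\mathcal I=0$.

Let $a^\star=\sup\{a:q(a)<f(Z)\}\le2R$. By Fubini's theorem,
$$\mathcal I=\int_0^{a^\star}(f(Z)-q(a))\,da.$$
If $a^\star>5$, take $b=\lfloor(a^\star-3)/(1+\eta)\rfloor$. For $\beta\in[\beta_{j-1},\beta_j]$ we have $a_j\le(1+\eta)\beta+3$. So (6) gives
$$\log E_b\ge\frac1{1+\eta}\int_3^{3+(1+\eta)b}(f(Z)-q(a))\,da-2-\frac8\eta\log(1+R).$$
The range of integration lies in $[0,a^\star]$ and omits a part of length at most $5$. The integrand is at most $f(Z)$. Hence
$$\log E_b\ge(1-\eta)\mathcal I-5f(Z)-2-\frac8\eta\log(1+R).$$
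If $a^\star\le5$, the same bound holds with $b=0$.

Next, $f(Z)\le\eta\mathcal I+3\pi/\eta$. When $1/\eta\le2R$, this follows from $\mathcal I\ge(f(Z)-q(1/\eta))/\eta$ and Lemma A.1. Otherwise it follows from $f(Z)\le q(2R)\le\pi(2R+2)$.

Finally, $\log(1/P)\ge\log E_b-\log(2R+1)$. Applying the argument with $\eta/6$ in place of $\eta$ proves (2). The statement under $\mathbf H_A$ follows from (1). ∎

**Proof of Corollary 3.4.** Applying (1) to the given test shows that $\imath>k-t$ with probability at least $1-\delta-e^{-t}$.

By (G3) and Jensen's inequality, $\mathbb E_\gamma\,p_Z(y)^2\le e^{2L^2}\bar p(y)^2$. Hence $\mathbb E_{\mathbf H_A}e^\imath\le e^{2L^2}$, and $\Pr_{\mathbf H_A}(\imath>R^2/2)\le e^{-t}$. So (2) fails with probability at most $2e^{-t}$.

Markov's inequality gives $\gamma(\ell_y>\log\bar p(y)+s)\le e^{-s}$ and $m_y\le\log\bar p(y)+\log2$. For $\imath\ge0$ it follows that
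$$\mathcal I\ge\frac1L\int_{\log2}^{\imath}\sqrt{2s}\,ds\ge\frac{(2\imath)^{3/2}}{3L}-1.$$
Substituting this into (2) proves the claim. ∎

## Appendix B: Missing Details from Section 4

### B.1 Linear Statistics

**Proof of Proposition 4.1.** By Jensen's inequality, each value of a token has marginal probability at least $1/(1+e)>1/4$. Given $y$, the coordinates of $Z$ are independent and symmetric, with second moments at most $4$. So $\mathbb E\langle Z,u(y)\rangle^2\le4$, and Chebyshev's inequality gives the first claim.

The model is $\sqrt T$-Lipschitz, and $\imath$ is a sum of $T$ i.i.d. terms with some mean $\iota>0$. The test $\imath\ge\iota T/2$ has level $e^{-\iota T/2}$ and power $1-o(1)$. Apply Corollary 3.4 with $t=\log T$ and $\eta=1/2$. ∎

### B.2 The Query Lower Bound

In our construction, the text is the label of a direction on which the key has a large projection. Each query reveals few labels. A detector therefore cannot rule out that many other directions carry the same label.

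**Proof of Theorem 4.2.** We may take $k$ to be a large integer. Set
$$\zeta=\sqrt{2k},\qquad n=\Big\lceil\frac{k^3}{\Phi(-\zeta)}\Big\rceil,\qquad r=\frac{\log n}L,\qquad t=\zeta-r-\frac2k,\qquad m=\lceil k^2ne^{-t^2/2}\rceil.$$
Then $e^k\le n\le k^4e^k$ and $r=k/L+O(\log k/\zeta)$. It follows that $t\ge\zeta/3$, $\ m\le n$ and $m\le k^Ce^J$.

*The models.* Choose unit vectors $u_1,\dots,u_n\in\mathbb R^d$ with $|\langle u_c,u_{c'}\rangle|\le k^{-2}$ for $c\ne c'$. By Hoeffding's inequality, normalized random sign vectors achieve this with $d=O(k^5)$. Let $s_c(z)=\langle z,u_c\rangle$, and let $\bar s(z)$ be the mean of the $m$ largest scores. Put
$$\Theta=\max\{\bar s+1/k,\ \zeta-r\},\qquad w_c=\exp\big(L\min\{(s_c-\Theta)_+,\,r\}\big)\in[1,n].$$
Call $c$ *active* at $z$ if $s_c(z)\ge\Theta(z)$. Fewer than $m$ indices are active at any point.

Let $\mathcal Y=[n]\cup\{\perp\}$. Each labeling $F:[n]\to[n]$ defines a model $p^F_z(y)\propto M_y(z)$, where
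$$M_\perp=kn,\qquad M_y=\max\big(\{1\}\cup\{w_c:F(c)=y\}\big)\quad\text{for }y\in[n].$$

*The Lipschitz constant.* At almost every $z$, the set $S$ of the top $m$ indices is well defined, and $\nabla\Theta$ is either $0$ or $\frac1m\sum_{c\in S}u_c$. Each $\nabla\log M_y$ is either $0$ or $L(u_c-\nabla\Theta)$ for some $c\in S$ with $F(c)=y$.

Centering a vector does not increase its $\ell_2$ norm and at most doubles its $\ell_1$ norm. So for $v\in\mathbb R^S$,
$$\Big|\sum_{c\in S}v_c(u_c-\nabla\Theta)\Big|^2\le|v|_2^2+4k^{-2}|v|_1^2.$$
This gives $|\nabla\log M_y|\le L\sqrt{1+4k^{-2}}$. The log-normalizer has gradient $\sum_yp^F_z(y)\nabla\log M_y$. Since $p^F_z(y)\le1/k$ for $y\in[n]$, this gradient has norm at most $L\sqrt{k^{-1}+4k^{-2}}$. Every model is therefore $(1+o(1))L$-Lipschitz.

*The symbol $\perp$ is rare.* We have $\bar s\le t+\frac1m\sum_c(s_c-t)_+$, and the last term has mean at most $k^{-2}$. So $\Theta(Z)=\zeta-r$ with probability at least $1-1/k$.

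The number of indices with $s_c(Z)\ge\zeta$ has mean at least $k^3$. By (G2), two given indices both qualify with probability at most
$$\Phi(-\zeta)^{2/(1+k^{-2})}=(1+o(1))\Phi(-\zeta)^2.$$
By Chebyshev's inequality, at least $k^2$ indices qualify with probability $1-o(1)$. For uniform $F$, the first $k^2$ of them have distinct labels with probability $1-o(1)$. On these events the normalizer is at least $k^2n$. Hence $\Pr_{\mathbf H_A}(y=\perp)=o(1)$.

*Part 1.* Call $y\in[n]$ *light* if $|F^{-1}(y)|\le k$. All labels are light with probability at least $1-n/k!=1-o(1)$. Let $\zeta'=\zeta-4\sqrt{\log k}$. Reject when $y$ is light and some $c\in F^{-1}(y)$ has $s_c(Z)\ge\zeta'$. This test has level $ke^{-\zeta'^2/2}=e^{-(1-o(1))k}$.

We always have $w_c\le\max\{1,ne^{L(s_c-\zeta)}\}$. Since $L\ge\zeta$, the probability of generating a label in $[n]$ with no such $c$ is at most
$$\frac1k+\frac nk\,\mathbb E\big[e^{\zeta(s_1-\zeta)}\,\mathbb I\{s_1<\zeta'\}\big]=\frac1k+\frac nke^{-k}\,\Phi(-4\sqrt{\log k})=o(1).$$
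So the power is $1-o(1)$.

*Part 2.* The answer to a query at $z$ is determined by the labels of the indices active at $z$. Give the detector these labels, together with a free query at $Z$. It then sees at most $\nu=(Q+1)m$ labels. Say that there is a *hit* if some index active at $Z$ has label $y$.

Let $\Pr_{\rm ref}$ be the law under which $F$, $Z$ and $y$ are independent, with $F$ uniform, $Z\sim\gamma$ and $y$ uniform on $[n]$. Define $\Pr_{\rm null}$ from it by resetting each $F(c)$ to $y$ independently with probability $\rho=1/(2\nu)$. Given $(F,y)$, the key still has law $\gamma$. Hence $\Pr_{\rm null}(\text{reject})\le\alpha$.

Under $\Pr_{\rm ref}$, unrevealed labels remain independent and uniform. The likelihood ratio of the detector's view is therefore
$$\frac{d\Pr_{\rm null}}{d\Pr_{\rm ref}}=\prod_{c\text{ revealed}}\big(1-\rho+\rho n\,\mathbb I\{F(c)=y\}\big).$$
On a hit, this is at least $(1-\rho)^\nu\rho n\ge\rho n/2$. So $\Pr_{\rm ref}(\text{reject, hit})\le4\nu\alpha/n$.

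On $\{y\ne\perp\}$, the alternative has density $np_Z^F(y)$ with respect to $\Pr_{\rm ref}$. This density is at most $n$, and at most $1/k$ without a hit. The power is thus at most $o(1)+1/k+4(Q+1)m\alpha$, as claimed.

*Part 3.* By Part 1 and (1), $\imath\ge(1-o(1))k$ with probability $1-o(1)$. Also, $\bar p(y)\ge1/(kn)$ with probability at least $1-2/k$. With $\ell_0=-\log(kn)$, these give $\ell_y(Z)\ge\ell_0+(1-o(1))k$.

For light $y$ and $v\ge0$, a union bound gives
$$\gamma(\ell_y>\ell_0+Lv)\le k\,e^{-(\zeta-r+v)^2/2}.$$
In particular, $m_y\le\ell_0$. So with probability $1-o(1)$,
$$\mathcal I\ge(1-o(1))\int_0^{(1-o(1))k/L}\sqrt{(\zeta-r+v)^2-2\log k}\;dv=(1-o(1))J.\qquad∎$$

### B.3 Detectors That Read the Code

**Proof of Proposition 4.3.** Let $F$ have output length $m$, and identify sign patterns with bit strings. For $z\in\mathbb R^n$, give the string $F(\mathrm{sign}\,z)$ the weight
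$$4^{\,m\min\{1,\ n^2\min_i|z_i|\}}.$$
Give every other string in $\{0,1\}^m$ weight $1$, and normalize. All weights equal $1$ on the boundaries of the orthants, so the model is $O(mn^2)$-Lipschitz. Since $\Pr(\min_i|Z_i|<n^{-2})\le1/n$, we have $y=F(\mathrm{sign}\,Z)$ with probability $1-o(1)$.

For injective $F$, testing this equality has level $2^{-n}$ and power $1-o(1)$. For lossy $F$, a union bound over the image shows that any test of level $2^{-2n^\varepsilon}$ has power at most $2^{-n^\varepsilon}+o(1)$. Running the detector on $(Z,F(\mathrm{sign}\,Z))$ takes polynomial time. By indistinguishability, its average power over the injective distribution is also $o(1)$. ∎
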